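# Transitivity from Positive Relevance

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A cause is expected to make its effect more probable, and a cause of a cause is expected to be a cause. Since Suppes (1970) these two expectations have been regarded as rivals. Spohn (1990) works out the conflict in detail. He defines direct causation in a single world, formulates a range of positive relevance conditions for indirect causes, and shows that each is incompatible with transitivity. He then defines causation as the transitive closure of direct causation, accepting that transitivity is thereby postulated and not explained. Positive relevance is recovered where influence travels along a single chain of binary variables. General causal nets and many-valued variables are left open.

I shall show that transitivity can be derived. Take finitely many variables with finite ranges, linearly ordered in time, and consider the strictly positive probability measures on them. Ask three things of an account of singular causation:

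1. Its verdict in a world depends only on the facts, their chances, and the direct causal relations with their strengths, up to the time of the effect.
2. Causation does not cross a time which no direct causal relation crosses in the stretch from cause to effect.
3. Given its past, whatever raises the probability of $B$ causes $B$ in some world; and whatever causes $B$ in some world and non-$B$ in none raises the probability of $B$.

The main result, Theorem 3, is that *exactly one* account meets these demands. It is the transitive closure of direct causation, where each cause and effect is taken together with the alternative it is contrasted with. For binary variables this is Spohn's definition. For many-valued variables the theorem also determines which apparent chains fail to transmit causation.

It is not obvious that the transitive closure meets the third demand at all. Direct causal relations may vanish or change sign from world to world, whereas the links of a chain must all hold in the same world. The proof rests on Theorem 1, an identity which expresses the probability difference in any such net as a balance of the causal chains in its single worlds.

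Sections 2 and 3 provide the framework and the notion of a direct cause. Section 4 proves the identity. Section 5 states the demands precisely, and Section 6 proves the main theorem. Section 7 adds three results: on the circumstances of indirect causes, on how strong the links of a chain can be guaranteed to be, and on Spohn's question whether a finer analysis can always make circumstances ideal. The last two concern binary variables.

Two restrictions apply throughout. Causation is relative to the given variables, and time is discrete. Nothing depends on how probabilities are interpreted.

## 2 The Formal Framework

The *frame* consists of the variables $1,\dots,n$, numbered in temporal order. Each variable $l$ has a finite set $\Omega_l$ of at least two values. A *world* $\omega$ assigns a value $\omega_l$ to each $l$, and a *state* is a set of worlds. A *$j$-state* says that the value of $j$ lies in a certain set, and I identify it with that set. The complement of $B$ is $\bar B$.

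A *history up to $t$* assigns values to $1,\dots,t$ only. Notions depending only on these variables will be applied to histories as well as to worlds. A *past* of $i$ is a state specifying the values of exactly the variables before $i$. The world or history $\omega[k{:}c]$ results from $\omega$ by giving $k$ the value $c$ and changing nothing else.

All probability measures $P$ are strictly positive. The *chance* $p_l(v\mid\omega)$ is the probability that $l$ takes the value $v$, given the past of $l$ in $\omega$. Conversely, any strictly positive chance distributions define a measure by $P(\omega)=\prod_l p_l(\omega_l\mid\omega)$. No independence assumptions are made.

The following notation is used constantly. Given a variable $i$, $X$ is a past of $i$, $A$ says that $i$ takes a certain value, and $A'$ says that $i$ takes a different value $a$. For binary $i$, therefore, $A'=\bar A$.

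## 3 Direct Causes and Their Contrasts

For Spohn, $A$ is a direct cause of $B$ in $\omega$ if both obtain and $A$ raises the probability of $B$ given the rest of the past of $B$. With more than two values we must say what the cause is compared with, and at whose expense the effect gains.

**Definition 1:** A *contrast* in $\omega$ is a pair $(k,c)$ with $c\in\Omega_k$ and $c\ne\omega_k$, read as "$\omega_k$ rather than $c$". Let $(k,c)$ and $(l,e)$ be contrasts in $\omega$ with $k<l$, and put
$$d(v)=p_l(v\mid\omega)-p_l(v\mid\omega[k{:}c]).$$
Then $(k,c)$ is a *direct cause* of $(l,e)$ in $\omega$, written $(k,c)\to_\omega(l,e)$, iff $d(\omega_l)>0>d(e)$. The *strength* is
$$s_\omega(k,c;l,e)=\frac{d^+(\omega_l)\,d^-(e)}{\|d\|}.$$
Here $d^+$ and $d^-$ are the positive and negative parts of $d$, and $\|d\|=\sum_v d^+(v)=\sum_v d^-(v)$. If $d$ vanishes identically, the strength is 0.

The strength is positive exactly when the direct causal relation holds, and it depends on $\omega$ only up to $l$. It divides the gain of the actual value among the values that lose. In particular,
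$$\sum_{e\ne\omega_l}s_\omega(k,c;l,e)=d^+(\omega_l).\tag{1}$$
The matrix $d^+(v)d^-(e)/\|d\|$ has row sums $d^+(v)$, column sums $d^-(e)$, and zero diagonal. Hence, if $\upsilon$ is the part of $\omega$ before $l$ and $g$ is any function on $\Omega_l$,
$$\sum_v d(v)g(v)=\sum_v\sum_{e\ne v}s_{(\upsilon,v)}(k,c;l,e)\,\bigl(g(v)-g(e)\bigr).\tag{2}$$

For binary variables each fact has only one contrast, which I shall then leave unmentioned. Definition 1 becomes Spohn's Definition 2, and the strength of a direct cause is the probability difference it makes.

**Definition 2:** A *causal chain* in $\omega$ is a sequence $(k_0,c_0),\dots,(k_m,c_m)$ of contrasts in $\omega$, each a direct cause of the next. The trivial case $m=0$ is admitted. For $i<j$, I write $(i,a)\to^*_\omega(j,b)$ iff a causal chain in $\omega$ leads from $(i,a)$ to $(j,b)$.

Contrasts are not my invention. Hitchcock (1993) uses them on the side of the cause in probabilistic causation. Schaffer (2005) uses them on both sides in a counterfactual theory, and traces apparent failures of transitivity to a shift of contrast in the middle of the chain.

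Consider McDermott's (1995) example. A dog bites a man's right hand, so he presses a detonator with his left. The bite causes pressing with the left *rather than with the right*. The explosion is caused by pressing with the left *rather than not at all*. These two relations do not form a chain in the sense of Definition 2. So far this is only terminology; Theorem 3 will show that it draws the line in the right place.

## 4 The Weight of Causal Chains

In a Markov chain of binary variables the probability differences of the links multiply (Good 1980; Spohn 1990, Theorem 10). In a general net the facts off the chain must be accounted for as well. It turns out that each of them should enter with the chance it would have had if the most recent member of the chain had been replaced by its alternative.

**Definition 3:** Let $\omega$ be a history up to $t$, and let $\gamma$ be a causal chain $(k_0,c_0),\dots,(k_m,c_m)$ in $\omega$. Its *weight* $w_\omega(\gamma)$ is the product of one factor for each $l$ with $k_0<l\le t$:

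(a) if $l=k_r$, the factor is $s_\omega(k_{r-1},c_{r-1};k_r,c_r)$;

(b) if $l$ is not on the chain and $k_r$ is the last variable of the chain before $l$, the factor is $p_l(\omega_l\mid\omega[k_r{:}c_r])$.

Moreover, $\omega^\gamma=\omega[k_m{:}c_m]$.

Every chain has a strictly positive weight.

**Theorem 1:** Let $t\ge i$, and let $f$ be any real function of the variables up to $t$. Then
$$E(f\mid X\cap A)-E(f\mid X\cap A')=\sum_\omega\sum_\gamma w_\omega(\gamma)\,\bigl(f(\omega)-f(\omega^\gamma)\bigr),\tag{3}$$
where $\omega$ ranges over the histories up to $t$ in $X\cap A$, and $\gamma$ over the causal chains in $\omega$ starting with $(i,a)$.

In particular, if $j>i$ and $B$ is a $j$-state, then
$$P(B\mid X\cap A)-P(B\mid X\cap A')=W(B)-W(\bar B).\tag{4}$$
Here $W(B)$ is the sum of $w_\omega(\gamma)$ over all histories $\omega$ up to $j$ in $X\cap A\cap B$ and all chains $\gamma$ in $\omega$ from $(i,a)$ to some $(j,b)$ with $b\notin B$.

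*Proof:* We use induction on $t$. For $t=i$ there is one history and only the trivial chain, with weight 1. Both sides of (3) equal $f(\omega)-f(\omega[i{:}a])$.

Suppose (3) holds for $t$. Put $l=t+1$, and let $f$ be a function of the variables up to $l$. For histories $\upsilon$ up to $t$ define
$$F(\upsilon)=\sum_v p_l(v\mid\upsilon)f(\upsilon,v).$$
The functions $f$ and $F$ have the same expectation given $X\cap A$, and likewise given $X\cap A'$. By the induction hypothesis, the left side of (3) therefore equals
$$\sum_\upsilon\sum_\gamma w_\upsilon(\gamma)\,\bigl(F(\upsilon)-F(\upsilon^\gamma)\bigr).\tag{5}$$
Fix $\upsilon$ and $\gamma$, and let $(k,c)$ be the last member of $\gamma$. Then
$$F(\upsilon)-F(\upsilon^\gamma)=\sum_v p_l(v\mid\upsilon^\gamma)\bigl(f(\upsilon,v)-f(\upsilon^\gamma,v)\bigr)+\sum_v\bigl(p_l(v\mid\upsilon)-p_l(v\mid\upsilon^\gamma)\bigr)f(\upsilon,v).$$
By (2), the second sum equals
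$$\sum_v\sum_{e\ne v}s_{(\upsilon,v)}(k,c;l,e)\,\bigl(f(\upsilon,v)-f(\upsilon,e)\bigr).$$

Now multiply by $w_\upsilon(\gamma)$. By Definition 3(b), the first sum yields the terms of (3) for the unextended chain $\gamma$ in the histories $(\upsilon,v)$. By Definition 3(a), the second yields the terms for $\gamma$ extended by $(l,e)$; where this extension is not a causal chain, the strength is 0. Each chain from $(i,a)$ in each history up to $l$ arises exactly once in one of these ways. So (5) equals the right side of (3).

For (4), take $t=j$ and let $f$ be the indicator of $B$. Then $f(\omega)-f(\omega^\gamma)$ is $1$ for the chains counted in $W(B)$, $-1$ for those counted in $W(\bar B)$, and 0 for all others. ∎

Two examples show how the identity works. The first is Spohn's counterexample to his positive relevance conditions. There $P(B\mid A)=0.8$ and $P(B\mid\bar A)=0.4$, and $C$ has the chances $0.6$, $0.1$, $0.9$, $0.4$ given $AB$, $A\bar B$, $\bar AB$, $\bar A\bar B$, respectively. In the world $ABC$ the chain through $B$ has weight $0.4\cdot0.5=0.2$. But $A$ directly causes $\bar C$ in the worlds $AB\bar C$ and $A\bar B\bar C$, with weights $0.4\cdot0.3$ and $0.6\cdot0.3$. The balance is $-0.1$, which is $P(C\mid A)-P(C\mid\bar A)$. By (4), such opposing chains are the only way in which a chain from $A$ to $C$ can fail to show up as positive relevance.

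Secondly, let an order $A$ be sent by two independent messengers. Each delivers the order with chance $1-\varepsilon$ if it is given and with chance $\varepsilon$ otherwise, where $\varepsilon$ is small. The action $B$ has chance $1-\varepsilon$ if at least one delivers, and $\varepsilon$ otherwise. Given $A$, it is very likely that both deliver, and then $B$ has no direct cause. The chains lie in the two worlds where exactly one delivers. Their weights are $(1-\varepsilon)(1-2\varepsilon)^2$ and $\varepsilon(1-2\varepsilon)^2$, which add up to the probability difference $(1-2\varepsilon)^2$. Thus weights are not probabilities of worlds, and a heavy chain may lie in an improbable world.

The closest predecessors of Theorem 1 are Good's product theorem and Wright's (1934) rule for summing over paths in linear models. Eells and Sober (1983), Wellman (1990), and VanderWeele and Robins (2010) propagate signs through nets, assuming that the arrows concerned keep their signs in all contexts. For binary variables, the rule that positive paths give a non-negative effect follows from (4), since then $W(\bar B)=0$.

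But (4) needs no fixed signs. Let a coin decide whether two successive noisy links both copy or both negate their inputs. Neither arrow has a sign, yet all chains from $A$ to the last variable end in the same value, and (4) yields positive relevance.

Mediation analysis also splits effects by paths (Daniel et al. 2015). Its terms are differences of nested counterfactuals, however, and are not indexed by the chains of direct causes holding in one world. The device of changing one variable at a time and coupling the resulting distributions is familiar from Dobrushin (1970) and Bubley and Dyer (1997).

## 5 The Conditions on Indirect Causation

Let us now set chains aside and ask what any theory of indirect causation should satisfy. Fix a frame. An *account* assigns to each measure $P$ and each world $\omega$ a relation $(i,a)\Rightarrow_\omega(j,b)$ between contrasts in $\omega$ with $i<j$. It is read as "$\omega_i$ rather than $a$ is a cause of $\omega_j$ rather than $b$".

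*The two-step strategy.* Lewis (1973) and Spohn first explain a basic causal relation and then obtain causation from it. The first condition says what the second step may use. Let the *record* of $\omega$ up to $j$ consist of the values $\omega_l$, the chance distributions $p_l(\cdot\mid\omega)$, and all the strengths $s_\omega(k,c;l,e)$, for $l\le j$.

**(S)** *Supervenience:* Whether $(i,a)\Rightarrow_\omega(j,b)$ holds depends on $P$ and $\omega$ only through the record of $\omega$ up to $j$.

This admits many intransitive accounts. One may count only short chains, or let influence die out when the product of the strengths becomes small. Still, (S) is a real restriction. It excludes accounts that weigh counter-causes against causes. It also excludes those that consult several simultaneous changes of the actual facts, in the manner of Hitchcock (2001) or Halpern and Pearl (2005).

*Gaps.* Causation should not cross a time at which direct causation is completely interrupted.

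**(G)** *No gaps:* If $(i,a)\Rightarrow_\omega(j,b)$, then for each $z$ with $i<z\le j$ some relation $(k,c)\to_\omega(l,e)$ holds with $i\le k<z\le l\le j$.

This is weaker than Spohn's upper bound (S1), which requires a chain. The relations required by (G) need not connect with one another.

*Positive relevance.* Spohn's conditions demand that each single case of causation be matched by a probability increase in some reduced frame. But a probability difference is computed over many worlds. It is therefore natural to compare it with the causal relations in all of them.

**Definition 4:** Let $B$ be a $j$-state with $j>i$. Given $X$ and the alternative $A'$, $A$ *promotes* $B$ iff $(i,a)\Rightarrow_\omega(j,b)$ for some $\omega\in X\cap A\cap B$ and some $b\notin B$.

The following are to hold for all $P$, $X$, $A$, $A'$, and $B$.

**(R1)** *No relevance without causation:* If $P(B\mid X\cap A)>P(B\mid X\cap A')$, then $A$ promotes $B$.

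**(R2)** *Unopposed causes are relevant:* If $A$ promotes $B$ and does not promote $\bar B$, then $P(B\mid X\cap A)>P(B\mid X\cap A')$.

If smoking raises the probability of cancer given the whole past, there must be a possible case in which it causes cancer. And if it can cause cancer but can never cause its absence, it must raise the probability.

None of these conditions mentions chains. They do not even say that direct causes are causes.

## 6 Causation

Conditions (R1) and (R2) speak only of some or all worlds, so they seem too weak to settle anything about a given world. The remedy is to reproduce the record of that world in a measure where all competing worlds have gaps.

**Definition 5:** Given $P$ and $\omega$, the *isolating measure* $P^\omega$ has the following chances $q_l$. If $\upsilon$ agrees with $\omega$ before $l$, then $q_l(\cdot\mid\upsilon)=p_l(\cdot\mid\omega)$. Otherwise, let $k$ be the *last* variable before $l$ on which they differ, let $c=\upsilon_k$, and put
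$$q_l(e\mid\upsilon)=p_l(e\mid\omega)+s_\omega(k,c;l,e)\qquad\text{for } e\ne\omega_l,$$
$$q_l(\omega_l\mid\upsilon)=p_l(\omega_l\mid\omega)-\sum_{e\ne\omega_l}s_\omega(k,c;l,e).$$

These numbers sum to 1. By (1), the last of them is the minimum of $p_l(\omega_l\mid\omega)$ and $p_l(\omega_l\mid\omega[k{:}c])$. So $P^\omega$ is a strictly positive measure on the same frame.

**Theorem 2:**

(a) The record of $\omega$ is the same under $P^\omega$ as under $P$.

(b) If $z$ is the first variable on which $\upsilon$ differs from $\omega$, then under $P^\omega$ no relation $(k,c)\to_\upsilon(l,e)$ holds with $k<z\le l$.

*Proof:* (a) The chances along $\omega$ are unchanged. Fix a contrast $(k,c)$ and $l>k$. Write $s_e=s_\omega(k,c;l,e)$ for the strengths under $P$, and put $T=\sum_{e\ne\omega_l}s_e$. Under $P^\omega$, the function $d$ of Definition 1 has $d(\omega_l)=T$ and $d(e)=-s_e$ for $e\ne\omega_l$. If $T>0$, the new strength is $Ts_e/T=s_e$. If $T=0$, both the old and the new strengths vanish.

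(b) Suppose first that $l>z$. The last deviation of $\upsilon$ from $\omega$ before $l$ lies at $z$ or later. Changing $k<z$ alters neither its place nor its value. Hence $q_l(\cdot\mid\upsilon)=q_l(\cdot\mid\upsilon[k{:}c])$, and there is no direct causal relation.

Now suppose that $l=z$. Since $\upsilon$ agrees with $\omega$ before $z$ and $\upsilon_z\ne\omega_z$,
$$q_z(\upsilon_z\mid\upsilon)-q_z(\upsilon_z\mid\upsilon[k{:}c])=-s_\omega(k,c;z,\upsilon_z)\le0.$$
A direct causal relation would require this difference to be positive. ∎

**Theorem 3:** For any account on a finite, linearly ordered frame, defined for all strictly positive measures, the following are equivalent:

(a) The account satisfies (S), (G), (R1), and (R2).

(b) For all $P$, $\omega$, and contrasts $(i,a)$, $(j,b)$ in $\omega$ with $i<j$,
$$(i,a)\Rightarrow_\omega(j,b)\quad\text{iff}\quad P^\omega(B\mid X\cap A)>P^\omega(B\mid X\cap A').$$
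Here $X$ is the past of $i$ in $\omega$, $A$ and $A'$ give $i$ the values $\omega_i$ and $a$, and $B$ says that $j$ does not take the value $b$.

(c) For all $P$ and $\omega$, the relation $\Rightarrow_\omega$ is the transitive closure $\to^*_\omega$ of direct causation.

*Proof:* (c) implies (a). The record determines the direct causal relations up to $j$, and hence the chains. This gives (S). A chain from $i$ to $j$ has a link crossing each $z$ with $i<z\le j$, which gives (G). Since all weights are positive, $A$ promotes $B$ iff $W(B)>0$. If the left side of (4) is positive, then $W(B)>0$, which is (R1). If $W(B)>0$ and $W(\bar B)=0$, then the left side is positive, which is (R2).

(a) implies (b). Fix $P$, $\omega$, and the two contrasts, and apply the account to the measure $P^\omega$. Let $\upsilon\in X\cap A$, so that $\upsilon$ agrees with $\omega$ up to $i$.

If $\upsilon$ differs from $\omega$ somewhere up to $j$, the first difference lies at some $z$ with $i<z\le j$. By Theorem 2(b) and (G), $(i,a)$ then causes no contrast of $j$ in $\upsilon$.

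If $\upsilon$ agrees with $\omega$ up to $j$, then by Theorem 2(a) and (S), $(i,a)\Rightarrow_\upsilon(j,b)$ holds under $P^\omega$ iff $(i,a)\Rightarrow_\omega(j,b)$ holds under $P$.

Two consequences follow for $P^\omega$. First, $A$ does not promote $\bar B$, because every world in $\bar B$ differs from $\omega$ at $j$. Secondly, since $b$ is the only value outside $B$, $A$ promotes $B$ iff $(i,a)\Rightarrow_\omega(j,b)$ holds under $P$. In view of the first consequence, (R1) and (R2) say that $A$ promotes $B$ iff the inequality in (b) holds. Together with the second, this is (b).

(b) implies (c). At most one account satisfies (b), since its right side does not mention the account. By the two implications just proved, the transitive closure satisfies it. ∎

For binary variables, then, Spohn's lower bound, his upper bound, and transitivity are all consequences of (a). Clause (b) also supplies what he found missing: a general definition of causation by probability raising from which transitivity follows. A fact $A$ causes a later fact $B$ in $\omega$ iff, given its past, $A$ raises the probability of $B$ in $P^\omega$. The same measure serves for all pairs of facts in $\omega$.

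For many-valued variables the theorem cuts both ways. Chains with matching contrasts must be counted, however long and weak they are. Sequences with shifting contrasts, as in the dog bite, must not be counted unless a matching chain exists as well.

This differs from earlier results on transitivity. Eells and Sober (1983) and Halpern (2016) start from a definition of causation and find special models in which it is transitive. Beckers and Vennekens (2017) examine transitivity by means of general principles, in deterministic structural models. Theorem 3 covers all strictly positive measures on the frame and determines the definition itself.

None of the four conditions can be dropped, even for binary variables:

- Without (S), one may require both a chain and $P(B\mid X\cap A)>P(B\mid X\cap\bar A)$. This satisfies (G) and (R2) by definition, and (R1) by Theorem 1. It differs from the closure in Spohn's numerical example.
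- Without (G), one may let every fact cause every later fact.
- Without (R1), one may let nothing cause anything.
- Without (R2), one may affirm causation whenever there is no gap. This account contains the closure and so satisfies (R1). It differs from the closure in a world whose only direct causal relations run from 1 to 3 and from 2 to 4.

Whoever rejects transitivity, say because of switches, must therefore reject one of these conditions, and (S) is the likely candidate. Merely adding the direct counter-causes and their strengths to the record helps only in worlds which contain some. If the variables are binary and $\omega$ has no direct counter-causes, it has none under $P^\omega$ either, and the proof of (b) applies to $\omega$ unchanged.

## 7 Circumstances, Weak Links, and Finer Frames

From now on, causation means the transitive closure. So far I have conditionalized only on the past of the cause. Cartwright (1979) would also hold fixed later factors which the cause does not affect. Spohn's Theorems 14 and 16 justify such conditionalization for single chains. Here is a counterpart for arbitrary nets.

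**Theorem 4:** Let $C$ be a non-empty state which does not depend on the value of $i$. Suppose that

(a) $p_i(\cdot\mid\omega)$ is the same for all $\omega\in C$;

(b) whenever $\omega\in A$ and $(i,a)\to^*_\omega(k,c)$, we have $\omega\in C$ iff $\omega[k{:}c]\in C$.

Then (R1) and (R2) hold with $C$ in place of $X$, the same replacement being made in Definition 4.

*Proof:* Let $\alpha$ and $\alpha'$ be the chances of $A$ and $A'$ given by (a). For any $D\subseteq C$, only pasts $X$ compatible with $C$ contribute to the probability of $D$. Hence
$$\frac{P(D\cap A)}{\alpha}-\frac{P(D\cap A')}{\alpha'}=\sum_X P(X)\,\bigl(P(D\mid X\cap A)-P(D\mid X\cap A')\bigr).$$
Expand each difference on the right by (3), with $t=n$.

For $D=C$ all terms vanish. Those for the trivial chain vanish because $C$ does not depend on $i$, and the others by (b). So $P(C\cap A)/\alpha$ and $P(C\cap A')/\alpha'$ have a common value $Z>0$.

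For $D=B\cap C$ the left side is therefore $Z\bigl(P(B\mid C\cap A)-P(B\mid C\cap A')\bigr)$. By (b), a term on the right is non-zero exactly when $\omega\in C$ and the chain ends in some $(j,b)$ with just one of $\omega_j$ and $b$ in $B$. Positive terms thus occur iff $A$ promotes $B$ given $C$, and negative terms iff $A$ promotes $\bar B$ given $C$. Both conditions follow. ∎

If the variables are binary and $C$ is a conjunction of facts, (b) says that $A$ is neither a cause nor, in Spohn's sense, a counter-cause of any of these facts in any world of $A\cap C$. No Markov property or ideality of circumstances is needed.

Next, (4) may spread a probability difference over exponentially many chains. One might fear that a large difference is carried entirely by chains with exponentially weak links. For binary variables this cannot happen. The proof uses a coupling of the kind found in disagreement percolation (van den Berg and Maes 1994), followed by a step which brings all the links into one world.

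**Theorem 5:** Let the variables be binary, let $B$ be a $j$-state with $j>i$, and put $\delta=P(B\mid X\cap A)-P(B\mid X\cap\bar A)$. For $i\le k<l\le j$ let $\theta_{kl}\ge0$, with $\sum\theta_{kl}<\delta$. Then some world in $X\cap A\cap B$ contains a causal chain from $A$ to $B$ in which each link, from $k$ to $l$ say, has strength greater than $\theta_{kl}$.

In particular, if $\delta>0$ and $m=j-i$, there is such a chain with all strengths at least $2\delta/(m(m+1))$.

*Proof:* Call a link or chain *strong* if it meets the bounds $\theta_{kl}$ as stated. Let the values be 0 and 1. Generate histories $\omega\in X\cap A$ and $\omega'\in X\cap\bar A$ together, using independent uniform numbers $U_l\in[0,1]$ for $i<l\le j$. Put $\omega_l=1$ iff $U_l<p_l(1\mid\omega)$, and $\omega'_l=1$ iff $U_l<p_l(1\mid\omega')$.

Given the earlier values, the histories differ at $l$ with probability $h_l=|p_l(1\mid\omega)-p_l(1\mid\omega')|$. When they do,
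$$h_l=p_l(\omega_l\mid\omega)-p_l(\omega_l\mid\omega').$$
Call such a difference *slight* if $h_l\le\sum_k\theta_{kl}$. The probability that some slight difference occurs is at most $\sum\theta_{kl}<\delta$. The probability that $\omega\in B$ and $\omega'\notin B$ is at least $\delta$. So we can fix a pair with $\omega\in B$, $\omega'\notin B$, and no slight difference.

I claim that, for each $t$ with $i\le t\le j$, the variables up to $t$ on which the pair differs can be listed, with $i$ last, so that the following holds. If we start from $\omega$ and switch them in the listed order, then each variable other than $i$ is, just before it is switched, the end of a strong chain from $A$.

For $t=i$ the list consists of $i$. Suppose $k_1,\dots,k_R=i$ is a list for $t$, and put $l=t+1$. If the pair agrees at $l$, keep the list. Otherwise, let $\upsilon^r$ be the history up to $t$ after $r$ switches. Then
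$$\sum_{r=1}^{R}\bigl(p_l(\omega_l\mid\upsilon^{r-1})-p_l(\omega_l\mid\upsilon^{r})\bigr)=h_l>\sum_{r=1}^{R}\theta_{k_rl}.$$
For some $r$, therefore, there is a strong link from $k_r$ to $l$ in the history $(\upsilon^{r-1},\omega_l)$. Either $k_r=i$, or a strong chain leads from $A$ to $k_r$ in this history. In both cases a strong chain leads from $A$ to $l$. Insert $l$ immediately before $k_r$ in the list. The other entries keep their property, since chains ending before $l$ do not depend on the value of $l$. This proves the claim.

For $t=j$, the history just before $j$ is switched lies in $X\cap A\cap B$ and contains the required chain.

For the last assertion, give all $m(m+1)/2$ numbers $\theta_{kl}$ a common value and let it increase to $2\delta/(m(m+1))$. There are only finitely many worlds and chains, so one chain works for all these values. ∎

The order $1/m^2$ cannot be improved. Let $N\ge2$ variables each copy $i$ with error $\varepsilon$. Let $N$ further variables each take the value 1 with chance $\varepsilon+r/N^2$, where $r$ is the number of copies with value 1. Let $j$ report, with error $\varepsilon$, whether any variable of the second group has value 1. As $\varepsilon\to0$, $\delta$ tends to $1-(1-1/N)^N>1/2$. Yet $m=2N+1$, and every chain from $i$ to $j$ has a link of strength $1/N^2$.

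There remains Spohn's third intuition, that causal chains are Markovian. For binary variables, say that $k$ is *directly relevant* to $l$ in $\omega$ if switching $k$ changes $p_l(\cdot\mid\omega)$. Let $R(l)$ be the set of variables directly relevant to $l$ in some world. A chain of direct relevance is *$\omega$-Markovian* if each member is independent of the members before its predecessor, given the predecessor and the rest of its past in $\omega$. The circumstances of the relation between $k$ and $l$ in $\omega$ are *ideal* if the other variables which are singly irrelevant to $l$ in $\omega$ are also jointly irrelevant, given the remaining past and either value of $k$.

Both properties can fail. In particular, a variable can matter to another's influence on $l$ without being itself relevant to $l$ in that world. Spohn (1990, in the section on circumstances) asks whether a finer analysis can always turn such a variable into an indirectly relevant one. For binary variables it can, and the same refinement secures the Markov property.

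**Theorem 6:** For every strictly positive $P$ on a binary frame there is a larger, linearly ordered binary frame with a strictly positive measure whose marginal is $P$, such that:

(a) in every world $\upsilon$, all circumstances are ideal and all chains of direct relevance are $\upsilon$-Markovian;

(b) in every world, each old $k\in R(l)$ is relevant to $l$ by way of a new variable;

(c) each old world has an extension in which all its old causal relations still hold.

*Proof:* Let the values be $\pm1$. For each $l$ and each $k\in R(l)$, insert a new variable $y_{kl}$ between $l-1$ and $l$. Given its past, let it agree with $k$ with chance $(1+\rho_{kl})/2$, where $0<\rho_{kl}<1$. The old chance of $l$ depends only on $R(l)$, so it has an expansion
$$p_l(1\mid\omega)=\sum_{K\subseteq R(l)}c_{lK}\prod_{k\in K}\omega_k .$$
Invert the noise in the standard way (cf. O'Donnell 2014), and let the new chance that $l$ takes the value 1 be
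$$q_l(y)=\sum_{K\subseteq R(l)}c_{lK}\prod_{k\in K}\frac{y_{kl}}{\rho_{kl}}.$$
If all $\rho_{kl}$ are close to 1, then $0<q_l<1$, and every non-zero difference made by switching one argument of $p_l$ keeps its sign in $q_l$. Given the earlier variables, the copies inserted for $l$ are independent with means $\rho_{kl}\omega_k$. So averaging $q_l$ over them gives $p_l$. As they enter no other chance, the marginal on the old frame is $P$.

Switching $y_{kl}$ makes the difference
$$2\sum_{K\ni k}c_{lK}\prod_{h\in K}\frac{y_{hl}}{\rho_{hl}}$$
to $q_l$. For each fixed $y$ this is a non-zero polynomial in the numbers $1/\rho_{hl}$, since $k\in R(l)$ means that $c_{lK}\ne0$ for some $K$ containing $k$. Choose the $\rho_{kl}$ close to 1 and outside the zero sets of these finitely many polynomials.

Then, in every world, the variables directly relevant to $l$ are exactly the $y_{kl}$, and the only variable directly relevant to $y_{kl}$ is $k$. This gives (b). It also gives ideality, since no chance depends on any other variable.

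No member of a chain is directly relevant to a later member other than its successor. For otherwise the later member would have two directly relevant variables and so be old. The earlier one would then be a copy directly relevant to two variables, which is impossible. Hence the chance of each member does not depend on the members before its predecessor. This completes (a).

For (c), extend $\omega$ by $y_{kl}=\omega_k$. If $\omega_k$ was a direct cause of $\omega_l$, it is now a direct cause of the value of $y_{kl}$. That value is a direct cause of $\omega_l$, because the sign of the difference was preserved. So every old chain extends to a new one. ∎

This refinement is a formal one. It may create additional causal relations, and nothing guarantees that nature supplies the added variables. It does show that, for binary variables, the structural, the Markovian, and the positive relevance intuitions can always be satisfied together in a finer frame, the last in the form (R1) and (R2). The first and the last need no refinement: given (S) and (G), positive relevance in this form holds exactly when causation is the transitive closure of direct causation.
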